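# LOCAL UNIFORM CONVEXITY AND THE MONOTONE CQ ALGORITHM FOR RELATIVELY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Su, Shang and Wang proved that a monotone CQ algorithm of Ishikawa type converges strongly for continuous relatively nonexpansive mappings in uniformly convex and uniformly smooth Banach spaces, provided $\limsup\alpha_n<1$ and $\beta_n\to1$ [Banach J. Math. Anal. 2 (2008), no. 1, 1–10]. We show that, among smooth, strictly convex and reflexive spaces, their theorem holds exactly in the locally uniformly convex ones. In these spaces continuity can be omitted, and the two control conditions are needed only along one common subsequence. This subsequence condition is also necessary if convergence is required in all such spaces: whenever it fails, the algorithm fails for a continuous relatively nonexpansive mapping in a three-dimensional space that depends on the controls.

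*Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 46B20.

*Key words and phrases.* Relatively nonexpansive mapping, generalized projection, monotone CQ method, local uniform convexity, Kadec–Klee property.

## 1. INTRODUCTION

CQ methods obtain strong convergence to a fixed point by projecting the initial point onto convex sets that contain all the fixed points. This paper determines which spaces and which control sequences the monotone Ishikawa version of the method requires.

In 2003, Nakajo and Takahashi [1] gave a CQ form of Mann's iteration for nonexpansive mappings in Hilbert spaces. In 2005, Matsushita and Takahashi [2] carried it over to relatively nonexpansive mappings in Banach spaces. Ishikawa versions were obtained by Martinez-Yanes and Xu [3] in Hilbert spaces and, for uniformly continuous mappings, by Qin and Su [4] in Banach spaces.

In 2008, Su, Shang and Wang [5] studied the following scheme, whose notation is recalled in Section 2:

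$$\begin{cases}x_0\in C,\qquad C_{-1}=Q_{-1}=C,\\ z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\\ y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTz_n),\\ C_n=\{w\in C_{n-1}\cap Q_{n-1}:\phi(w,y_n)\le\alpha_n\phi(w,x_n)+(1-\alpha_n)\phi(w,z_n)\},\\ Q_n=\{w\in C_{n-1}\cap Q_{n-1}:\langle x_n-w,Jx_0-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_0.\end{cases}\tag{1.1}$$

**Theorem 1.1 (SSW).** *Suppose that $C$ is a nonempty closed convex set in a uniformly convex and uniformly smooth Banach space, and that $T:C\to C$ is continuous and relatively nonexpansive with $F(T)\ne\emptyset$. If $\alpha_n,\beta_n\in[0,1]$, $\limsup\alpha_n<1$ and $\beta_n\to1$, then the sequence (1.1) converges strongly to $\Pi_{F(T)}x_0$.*

Nested sets also underlie the shrinking projection method of Takahashi, Takeuchi and Kubota [6]. It is known that such methods need only a closedness assumption on $T$ in place of continuity; see [7, 8].

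In 2009, Kimura and Takahashi [9] proved convergence of a Mann-type shrinking method under $\liminf\alpha_n<1$. Their spaces are strictly convex and reflexive, with the Kadec–Klee property and a Fréchet differentiable norm. Zhou and Gao [10] and Hao [11] obtained related results under Kadec–Klee assumptions. These are the closest earlier results known to us, and they give sufficient conditions.

We work in smooth, strictly convex and reflexive spaces. These are the spaces in which $J$ is a single-valued bijection, as (1.1) presupposes. Our control condition is

$$\text{there are } n_1<n_2<\cdots\text{ such that }\ \limsup_{j\to\infty}\alpha_{n_j}<1\ \text{ and }\ \lim_{j\to\infty}\beta_{n_j}=1.\tag{S}$$

We prove three results.

(1) Local uniform convexity and (S) suffice for strong convergence, without continuity of $T$. This class of spaces strictly contains that of [9].

(2) Local uniform convexity is necessary. In every space without it, the algorithm fails for some continuous relatively nonexpansive mapping, with $\alpha_n=0$ and any prescribed $\beta_n\in(0,1)$ tending to $1$.

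(3) Condition (S) is necessary for convergence in all these spaces, even if only continuous mappings in three-dimensional spaces are considered.

In particular, the Kadec–Klee property does not suffice for Theorem 1.1, although it does when $\beta_n\equiv1$.

## 2. PRELIMINARIES

Throughout, $E$ is a real, smooth, strictly convex and reflexive Banach space. We write $\rightharpoonup$ for weak convergence, and put $r_+=\max\{r,0\}$ and $r_-=(-r)_+$. The duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is a monotone, norm-to-weak continuous bijection, and $J^{-1}$ is the duality mapping of $E^*$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .$$

Then $\phi(x,\cdot)$ is continuous. If $Jy=\lambda Jx+(1-\lambda)Jz$ with $\lambda\in[0,1]$, then

$$\lambda\phi(w,x)+(1-\lambda)\phi(w,z)=\phi(w,y)+c\qquad(w\in E),\tag{2.1}$$

where $c=\lambda\|x\|^2+(1-\lambda)\|z\|^2-\|y\|^2\ge0$. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$.

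We call $x$ an *LUR point* if $\|w_n\|\to\|x\|$ and $\|x+w_n\|\to2\|x\|$ imply $w_n\to x$. The space is *locally uniformly convex* if all its points are LUR points. It has the *Kadec–Klee property* if $w_n\rightharpoonup x$ and $\|w_n\|\to\|x\|$ imply $w_n\to x$. See [12] for these notions.

Let $T:C\to C$ have a nonempty fixed point set $F(T)$ and satisfy

$$\phi(p,Tx)\le\phi(p,x)\qquad(x\in C,\ p\in F(T)).\tag{2.2}$$

Then $F(T)$ is closed and convex; see [2, 7]. The mapping is *relatively nonexpansive* if, in addition, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $u\in F(T)$. It is *weak relatively nonexpansive* [8] if this implication is required only when $u_n\to u$ in norm.

**Lemma 2.1 (Alber [13]).** *Let $D\subset E$ be nonempty, closed and convex, and let $x\in E$. A point $y\in D$ equals $\Pi_Dx$ if and only if $\langle w-y,Jy-Jx\rangle\ge0$ for all $w\in D$. Moreover,*
$$\phi(w,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(w,x)\qquad(w\in D).$$

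*Remark 2.2.* By Lemma 2.1, $Q_n=C_{n-1}\cap Q_{n-1}$ in (1.1). Also, (1.1) tacitly requires $z_n\in C$, which is not automatic. We therefore use the form

$$\begin{cases}x_0\in C,\qquad D_0=C,\\ z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\\ y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT\Pi_Cz_n),\\ D_{n+1}=\{w\in D_n:\phi(w,y_n)\le\alpha_n\phi(w,x_n)+(1-\alpha_n)\phi(w,z_n)\},\\ x_{n+1}=\Pi_{D_{n+1}}x_0.\end{cases}\tag{2.3}$$

It coincides with (1.1) whenever (1.1) is defined. All our counterexamples have $C=E$, so they apply to (1.1) itself. The inequality defining $D_{n+1}$ is affine in $w$, and we call its solution set in $E$ the *$n$-th cut*.

**Lemma 2.3 (Bishop–Phelps–Bollobás [14]).** *If $u_k\in E$ and $g_k\in E^*$ have norm one and $\langle u_k,g_k\rangle\to1$, then there are unit vectors $b_k$ with $\|b_k-u_k\|\to0$ and $\|Jb_k-g_k\|\to0$.*

**Lemma 2.4.** *If $\phi(x,w_n)\to0$, then $\|w_n\|\to\|x\|$ and $Jw_n\rightharpoonup Jx$. If $x$ is also an LUR point, then $w_n\to x$.*

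*Proof.* The lower bound for $\phi$ gives $\|w_n\|\to\|x\|$, and hence $\langle x,Jw_n\rangle\to\|x\|^2$. Each weak cluster point $g$ of $\{Jw_n\}$ satisfies $\|g\|\le\|x\|$ and $\langle x,g\rangle=\|x\|^2$, so $g=Jx$. Finally,
$$\|x+w_n\|\,\|w_n\|\ge\langle x+w_n,Jw_n\rangle\to2\|x\|^2 .$$
Thus $\|x+w_n\|\to2\|x\|$, the case $x=0$ being trivial. □

The next two lemmas are used to construct mappings.

**Lemma 2.5.** *Let $H=\{w:\langle w,f\rangle\ge\lambda\}$ with $\|f\|=1$, and let $z\notin H$. There are $p\in H$ and $\mu>0$ such that*
$$\phi(w,z)-\phi(w,p)=2\mu(\langle w,f\rangle-\lambda)\qquad(w\in E).$$

*Proof.* For $p=J^{-1}(Jz+\mu f)$ the left side equals $2\mu(\langle w,f\rangle-m(\mu))$, where
$$m(\mu)=\frac{\|Jz+\mu f\|^2-\|Jz\|^2}{2\mu}.$$
This continuous function tends to $\langle z,f\rangle<\lambda$ as $\mu\downarrow0$, and to $\infty$ as $\mu\to\infty$. Choose $\mu$ with $m(\mu)=\lambda$. Taking $w=p$ shows that $p\in H$. □

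We shall also use the inequality

$$\phi(q,y)\le\phi(q,p)\qquad\text{for all $y$ in the segment }[q,p].\tag{2.4}$$

Indeed, $\phi(q,p)=\phi(q,y)+\phi(y,p)+2\langle q-y,Jy-Jp\rangle$. For $y\ne p$ the vector $q-y$ is a nonnegative multiple of $y-p$, so the last term is nonnegative.

**Lemma 2.6.** *Let $K_1,K_2,\dots$ be a locally finite sequence of pairwise disjoint nonempty compact subsets of $E$. Let $q,p_i\in E$ satisfy $\phi(q,p_i)<\phi(q,x)$ for all $x\in K_i$. Assume one of the following:*

(a) *every sequence $\{u_i\}$ with $u_i\in K_i$ converges weakly to $q$;*

(b) $\inf_i\operatorname{dist}(K_i,[q,p_i])>0$.

*Then there is a continuous relatively nonexpansive $T:E\to E$ with $F(T)=\{q\}$ and $T=p_i$ on $K_i$.*

*Proof.* By (2.4), $d_i=\operatorname{dist}(K_i,[q,p_i])>0$. Choose $\rho_i\in(0,d_i/2)$ with $\rho_i\to0$, so small that the sets $N_i=\{x:\operatorname{dist}(x,K_i)\le\rho_i\}$ are pairwise disjoint and $\phi(q,\cdot)>\phi(q,p_i)$ on $N_i$. These sets form a locally finite family and do not contain $q$. Define
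$$Tx=q+\sum_i\Big(1-\frac{\operatorname{dist}(x,K_i)}{\rho_i}\Big)_+(p_i-q).$$
Then $T$ is continuous, $Tq=q$, and $\phi(q,Tx)\le\phi(q,x)$ by (2.4). Moreover, $\|x-Tx\|\ge d_i/2$ on $N_i$.

Suppose that $u_j\rightharpoonup u$ and $u_j-Tu_j\to0$. If infinitely many $u_j$ lie outside $\bigcup N_i$, then $u=q$. Otherwise $u_j\in N_{i_j}$ for large $j$, with $d_{i_j}\to0$ and hence $i_j\to\infty$. This is impossible under (b), and it gives $u=q$ under (a). Constant sequences show in particular that $F(T)=\{q\}$. □

## 3. MAIN RESULTS

We first prove the convergence theorem, and then show that its conditions on the space and on the controls are necessary. We write
$$s_n=1-\alpha_n,\qquad t_n=1-\beta_n .$$

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth, strictly convex and reflexive Banach space $E$. Let $T:C\to C$ be weak relatively nonexpansive, and let $\alpha_n,\beta_n\in[0,1]$ satisfy* (S). *Then the sequence (2.3) is well defined and converges weakly to a point $\bar x$. If $\bar x$ is an LUR point, then $x_n\to\bar x=\Pi_{F(T)}x_0$. In particular, this holds whenever $E$ is locally uniformly convex.*

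*Proof.* We first show that the sequence is well defined. Put $\hat z_n=\Pi_Cz_n$. Each $D_n$ is closed and convex. For $p\in F(T)$, (2.1), (2.2) and Lemma 2.1 give
$$\phi(p,y_n)\le\alpha_n\phi(p,x_n)+s_n\phi(p,T\hat z_n)\le\alpha_n\phi(p,x_n)+s_n\phi(p,z_n).$$
By induction, $F(T)\subset D_n$ for every $n$.

Next, as in [9], we compare $x_n$ with $\bar x=\Pi_Dx_0$, where $D=\bigcap_nD_n$. By Lemma 2.1,
$$\phi(\bar x,x_n)+\phi(x_n,x_0)\le\phi(\bar x,x_0).\tag{3.1}$$
So $\{x_n\}$ is bounded, and by (2.2) so is $\{Tx_n\}$. Every weak cluster point of $\{x_n\}$ lies in $D$ and, by weak lower semicontinuity, minimizes $\phi(\cdot,x_0)$ there. Hence $x_n\rightharpoonup\bar x$. Lower semicontinuity and (3.1) now give $\phi(\bar x,x_n)\to0$.

In the next two paragraphs, limits are taken along the subsequence in (S). Since $t_n\to0$,
$$\phi(\bar x,\hat z_n)\le\phi(\bar x,z_n)\le\beta_n\phi(\bar x,x_n)+t_n\phi(\bar x,Tx_n)\to0 .$$
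Since $\bar x\in D_{n+1}$, also $\phi(\bar x,y_n)\to0$. By Lemma 2.4, $Jx_n$, $J\hat z_n$ and $Jy_n$ converge weakly to $J\bar x$, and $\|\hat z_n\|\to\|\bar x\|$. As $\liminf s_n>0$,
$$JT\hat z_n=Jx_n+s_n^{-1}(Jy_n-Jx_n)\rightharpoonup J\bar x.\tag{3.2}$$

Fix $p\in F(T)$. Inequality (2.2) can be written as
$$\|T\hat z_n\|^2\le\|\hat z_n\|^2+2\langle p,JT\hat z_n-J\hat z_n\rangle .$$
The right side tends to $\|\bar x\|^2$. Together with (3.2), this yields $\phi(\bar x,T\hat z_n)\to0$.

Finally, let $\bar x$ be an LUR point. By Lemma 2.4, the whole sequence $\{x_n\}$ converges strongly to $\bar x$, and so do $\hat z_n$ and $T\hat z_n$ along the subsequence. Thus $\bar x\in F(T)$. Since $F(T)\subset D$, we conclude that $\bar x=\Pi_{F(T)}x_0$. □

Every point excluded in Theorem 3.1 is the weak limit of a sequence for which the conclusion fails.

**Theorem 3.2.** *Let $E$ be smooth, strictly convex and reflexive, and suppose that $b\in E$ is not an LUR point. Let $\alpha_n=0$, and let $\{\beta_n\}\subset(0,1)$ be any sequence tending to $1$. Then there is a continuous relatively nonexpansive $T:E\to E$, with a unique fixed point $q$, such that the sequence (1.1) starting at $x_0=0$ converges weakly to $b$ and does not converge strongly to $q$.*

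*Proof.* By homogeneity, assume $\|b\|=1$. There are unit vectors $w_k$ with $\|b+w_k\|\to2$, $\inf_k\|w_k-b\|>0$ and $w_k\rightharpoonup w$ for some $w$.

*Step 1: auxiliary points and half-spaces.* We choose unit vectors $b_k$, write $f_k=Jb_k$, and choose the intended fixed point $q$.

*Case A: $w=b$.* Apply Lemma 2.3 to the pairs $(w_k,Jb)$. After dropping finitely many terms,
$$b_k\rightharpoonup b,\qquad\inf_k\|b_k-b\|>0,\qquad f_k\to Jb .$$
Put $q=b$.

*Case B: $w\ne b$.* Let $g_k$ be a unit functional norming $b+w_k$. Then $\langle b,g_k\rangle\to1$ and $\langle w_k,g_k\rangle\to1$. Applying Lemma 2.3 to the pairs $(b,g_k)$, we obtain
$$b_k\to b,\qquad\langle w_k,f_k\rangle\to1,\qquad f_k\rightharpoonup Jb .$$
Choose $p$ with $\|p\|=\frac12$ such that $\langle w-b,Jp\rangle>0$ and $Jp,Jb$ are linearly independent. Then choose $q$ with $\langle q,Jb\rangle=\langle q,Jp\rangle=2$. Thus $q\ne b$ and $\phi(q,p)<\phi(q,b)$.

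In both cases $\langle b,f_k\rangle\to1$. Dropping finitely many terms, choose $0<\lambda_k<\langle b,f_k\rangle$ with $\lambda_k\to1$, and put
$$a_k=\lambda_kb_k,\qquad H_k=\{x:\langle x,f_k\rangle\ge\lambda_k\}.$$
Then $a_k$ is the point of least norm in $H_k$, and $a_k\rightharpoonup b$. Put $a_k'=\langle b,f_k\rangle b_k$ in Case A and $a_k'=p$ in Case B. We may assume that
$$\langle q,f_k\rangle>\lambda_k,\qquad\phi(q,a_k')<\phi(q,a_k)\qquad\text{for all }k.\tag{3.3}$$
In Case A this follows from $\phi(b,\lambda b_k)=1-2\lambda\langle b,f_k\rangle+\lambda^2$. In Case B it holds for large $k$, because $\langle q,f_k\rangle\to2$ and $a_k\to b$. In Case B we also have $\phi(w_k,a_k)\to0$.

*Step 2: the intended orbit.* Put $x_0=0$ and $x_0'=b/2$, so that $\phi(q,x_0')<\phi(q,x_0)$. For indices $k(1)<k(2)<\cdots$ to be chosen, put
$$x_n=a_{k(n)},\quad x_n'=a'_{k(n)}\quad(n\ge1),\qquad z_n=J^{-1}(\beta_nJx_n+t_nJx_n')\quad(n\ge0).$$
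Since $0<\beta_n<1$, we have $\|z_n\|<1$ and $z_n\ne x_n$. Choose $k(n)$ inductively, so large that:

(i) $x_n\in H_{k(m)}$ for $1\le m<n$;

(ii) $\lambda_{k(n)}-\langle z_{n-1},f_{k(n)}\rangle\ge\frac12(1-\langle z_{n-1},Jb\rangle)>0$;

(iii) $x_n$ and $z_n$ differ from all $x_m,z_m$ with $m<n$;

(iv) in Case B, $\phi(w_{k(n)},x_n)\le t_n^2$.

Condition (i) can be met because $a_k\rightharpoonup b$ and $\langle b,f_{k(m)}\rangle>\lambda_{k(m)}$. Condition (ii) can be met because $f_k\rightharpoonup Jb$. For (iii), the earlier points have norm less than $1$, while $\|a_k\|\to1$. This settles $x_n$, and also $z_n$ in Case A, where $\|z_n\|\ge\|x_n\|$. In Case B, $z_n$ depends injectively on $x_n$, and $\{a_k\}$ takes each value only finitely often.

By (ii), Lemma 2.5 applies to $z_n$ and $H_{k(n+1)}$. Together with (3.3), it gives $p_n\in H_{k(n+1)}$ such that
$$\{x:\phi(x,p_n)\le\phi(x,z_n)\}=H_{k(n+1)},\qquad\phi(q,p_n)<\phi(q,z_n).\tag{3.4}$$

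*Step 3: the mapping.* We claim that there is a continuous relatively nonexpansive $T$ with
$$F(T)=\{q\},\qquad Tx_n=x_n',\qquad Tz_n=p_n .\tag{3.5}$$

In Case A, for $n\ge1$ both $x_n$ and $z_n$ are multiples of $b_{k(n)}$, with coefficients tending to $1$. Both sequences therefore converge weakly to $q$ and have no norm cluster point. Apply Lemma 2.6(a) to the singletons $\{x_n\}$ and $\{z_n\}$.

In Case B, (2.1) shows that $z_n$ minimizes $\beta_n\phi(\cdot,x_n)+t_n\phi(\cdot,p)$ for $n\ge1$. Comparing with $w_{k(n)}$ and using (iv), we get
$$\phi(z_n,p)\le\phi(w_{k(n)},p)+t_n .$$
Since $t_n\to0$, we have $\|z_n\|\to1$ and $Jz_n\rightharpoonup Jb$. Hence
$$\liminf_{n\to\infty}\langle z_n,Jp\rangle\ge\langle w,Jp\rangle>\langle b,Jp\rangle ,$$
so $b$ is not a weak cluster point of $\{z_n\}$. This has two consequences.

First, $\{z_n\}$ has no norm cluster point, since such a point $z$ would satisfy $Jz=Jb$. Second, $\sup_n\langle z_n,Jb\rangle<1$, since $E$ is reflexive and $b$ is the only point of the unit ball at which $Jb$ equals $1$. As $[q,p_n]\subset H_{k(n+1)}$, condition (ii) then gives
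$$\inf_n\operatorname{dist}(z_n,[q,p_n])>0 .$$
Apply Lemma 2.6(b) to the singleton $\{x_0\}$ with value $x_0'$, the compact set $\{b\}\cup\{x_n:n\ge1\}$ with value $p$, and the singletons $\{z_n\}$ with values $p_n$. This proves (3.5).

*Step 4: the algorithm follows this orbit.* Suppose it has produced $x_0,\dots,x_n$. By (3.5), its next auxiliary points are $z_n$ and $y_n=p_n$. By (3.4),
$$D_{n+1}=H_{k(1)}\cap\dots\cap H_{k(n+1)} .$$
By (i), the point of least norm in this set is $x_{n+1}$, that is, $\Pi_{D_{n+1}}0=x_{n+1}$.

In Case A, $x_n\rightharpoonup b=q$ but the convergence is not strong. In Case B, $x_n\to b\ne q$. □

We turn to the controls. The following lemma lets us prescribe a section of the dual norm. Here $|\cdot|$ denotes the Euclidean norm.

**Lemma 3.3.** *Let $G:\mathbb R^2\to[1,\infty)$ be strictly convex and $C^1$, with $G(\zeta)\le2$ for $|\zeta|\le100$. There is a smooth, strictly convex norm on $\mathbb R\times\mathbb R^2$ such that $\|(1,\zeta)\|=G(\zeta)$ for $|\zeta|\le4$.*

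*Proof.* Put $A(a,\zeta)=|a|G(\zeta/a)$ on the open double cone $|\zeta|<100|a|$, and put $B(a,\zeta)=|(a,\zeta)|/10$. Both functions are even, positively homogeneous and $C^1$ away from $0$. Both are strictly convex along every segment in their domain whose line misses $0$. Moreover, $A\ge2B$ where $|\zeta|\le4|a|$, and $B\ge2A$ where $50|a|\le|\zeta|<100|a|$.

Let $M$ be the gauge of the square $[-1,1]^2$ with slightly rounded corners. On the positive quadrant it is $C^1$ and monotone, and it equals the larger argument whenever that is at least twice the smaller. Define $\|\cdot\|=M(A,B)$ on the cone and $\|\cdot\|=B$ elsewhere.

This function is $C^1$ away from $0$. It is locally strictly convex, hence strictly convex, on every line missing $0$. By continuity it is convex everywhere, and so it is the required norm. □

**Theorem 3.4.** *Suppose that $\alpha_n,\beta_n\in[0,1]$ do not satisfy* (S). *Then there are a three-dimensional uniformly convex and uniformly smooth space $E$, a continuous relatively nonexpansive $T:E\to E$ with a unique fixed point $q$, and a point $x_0\in E$, such that the sequence (1.1) satisfies $\inf_n\|x_n-q\|>0$.*

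*Proof.* A step with $s_n=0$ changes neither $D_n$ nor $x_n$, so we delete all such steps. If only finitely many steps remain, we append steps with $s_n=t_n=1$. Thus we may assume that $s_n>0$ for all $n$. The failure of (S) means:

$$\text{for each }\sigma>0\text{ there are }N\text{ and }\tau>0\text{ such that } s_n\le\sigma\text{ whenever }n\ge N,\ t_n\le\tau.\tag{3.6}$$

*Step 1: parameters.* In the Euclidean plane consider the convex sets
$$L=\{(h,0):h\le0\}\ \subset\ \Gamma=\{(h,k):k\ge h_+^2/4\}.$$
Take $\tau\in(0,1]$ and $N\ge2$ from (3.6) with $\sigma=\frac12$, and put
$$d_0=\min_{\tau\le t\le1}\operatorname{dist}((t,0),\Gamma)\in(0,1].$$
By (3.6), we may enlarge $N$ and choose $0<r_*\le d_0/4$ such that $s_n\le d_0/2$ whenever $n\ge N$ and $t_n\le2\sqrt{r_*}$. For $n\ge N$ define
$$r_N=r_*/2,\qquad r_{n+1}=r_n^2/8,\qquad m_n=\max\{r_n,t_n\}.$$
By (3.6),
$$\inf\{m_n:n\ge N,\ s_n\ge\sigma\}>0\qquad\text{for every }\sigma>0,\tag{3.7}$$
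with the convention $\inf\emptyset=\infty$.

Let $\chi(r)=\min\{1,(2r-1)_+\}$, and define $\theta:[0,\infty)\to[0,1]$ by
$$\theta(r)=\max\Big\{\min\{r,1\},\ \sup_{n\ge N}s_n\,\chi(2r/m_n^2)\Big\}.$$
For each $\sigma>0$, the terms with $s_n\ge\sigma$ have a common Lipschitz constant by (3.7), and the other terms are at most $\sigma$. Hence $\theta$ is continuous. It is nondecreasing, and
$$\theta(0)=0,\qquad\theta(m_n^2/2)\ge s_n\quad(n\ge N),\qquad\theta(r_*)\le d_0/2 .$$
The last inequality holds because $\chi(2r_*/m_n^2)>0$ forces $t_n<2\sqrt{r_*}$.

For $r,t\in[0,1]$ put $\zeta(r,t)=(t-r,\,t\theta(r))$ and $d(r,t)=\operatorname{dist}(\zeta(r,t),\Gamma)$. Then
$$|\zeta(r,t)|\ge\tfrac12\max\{r,t\}^2,\qquad\text{and}\qquad d(r,t)\ge r\ \text{ if }r\le r_*,\ t\ge\tau.\tag{3.8}$$
For the first inequality, use the first coordinate if $t\le r/2$ or $t\ge2r$, and use $t\theta(r)\ge tr$ otherwise. The second follows from $d(r,t)\ge d_0-r-\theta(r)\ge d_0/4$.

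Since $d$ is continuous and $d(0,t)>0$ for $t>0$, the nondecreasing function
$$\gamma(m)=\min\{r^2+d(r,t)^2:\ r,t\in[0,1],\ \max\{r,t\}\ge m\}$$
is positive on $(0,1]$. By (3.7), the nondecreasing function
$$\kappa(\sigma)=\min\big\{1,\ \inf\{\gamma(m_n):n\ge N,\ 3s_n\ge\sigma\}\big\}$$
is positive for $\sigma>0$. Put $g(r)=\frac1{10}\int_0^r(r-\sigma)\kappa(\sigma)\,d\sigma$. Then $g$ is convex, strictly increasing and $C^1$, with $g(0)=0$. Since $g(3s_n)\le s_n\kappa(3s_n)/2$,
$$g(3s_n)^2\le s_n\gamma(m_n)/4\qquad(n\ge N).\tag{3.9}$$

*Step 2: the space.* For $\zeta=(h,k)$ put
$$f(\zeta)=h_-^2+\operatorname{dist}(\zeta,\Gamma)^2+g(\operatorname{dist}(\zeta,L))^2 .$$
This function is $C^1$. On $L$ we have $f(h,0)=h^2$ and $\nabla f(h,0)=(2h,0)$. Also $f(h,k)>f(h,0)$ if $h\le0$ and $k\ne0$.

For $\varepsilon>0$, the function $G=\sqrt{1+\varepsilon f}$ is the Euclidean norm of a vector whose entries are $1$ and three nonnegative convex functions. So $G$ is convex, and it can be affine on a segment only if all three functions are constant there. But $h_-$ and $\operatorname{dist}(\cdot,L)$ are not both constant on any nondegenerate segment. Thus $G$ is strictly convex.

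Fix $\varepsilon$ small enough for Lemma 3.3, and let $E^*$ be $\mathbb R^3$ with the resulting norm. Its predual $E$ is smooth, strictly convex and finite-dimensional, hence uniformly smooth and uniformly convex.

For $|\zeta|<4$ write $W(\zeta)=J^{-1}(1,\zeta)$. The last two coordinates of $W(\zeta)$ are $\frac\varepsilon2\nabla f(\zeta)$. Consider a step with parameters $s=s_n$, $t=t_n$ in which
$$x_n=W(\xi),\qquad Tx_n=W(\xi+u),\qquad\zeta=\xi+tu,\qquad TW(\zeta)=W(\zeta+v),\quad v\ne0.$$
Then $z_n=W(\zeta)$ and $y_n=W(\eta)$, where $\eta=\xi+s(tu+v)$. Expanding $\phi$ shows that the cut is a half-space with inner normal $(0,v)$, and that it contains $W(\omega)$ if and only if
$$s\,\nabla f(\omega)\cdot v\ \ge\ f(\eta)-(1-s)f(\xi)-sf(\zeta).\tag{3.10}$$

*Step 3: the first $N$ steps.* We prescribe $T$ at finitely many points. In each of these steps we take $u=v$ if $t_n=0$. If $t_n>0$, we take $u=(0,-\iota)$, where $\iota>0$ is small and may depend on $n$.

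For $n=0$, take $\xi=(-r_*,k_0)$ and $v=(0,-1)$. When $tu=0$, the right side of (3.10) is
$$f(-r_*,k_0-s_0)-f(-r_*,k_0),$$
which is positive at $k_0=0$ and negative at $k_0=s_0$. By continuity, for small $\iota$ the right side of (3.10) vanishes at some $k_0\in(\iota,s_0)$. Fix this $k_0$ and put $x_0=W(-r_*,k_0)$. The boundary of cut $0$ then contains $W(L)$, and $x_1=W(-r_*,0)$ by Lemma 2.1.

All later steps have $v=(v_1,v_2)$ with $v_1>0$ and $v_2\ge0$. We shall maintain the following property for $n\ge1$:

$$x_n=W(h_n,0)\ \text{ with }-r_*\le h_n<0,\qquad W(h,0)\in D_n\ \text{ for }h_n\le h\le0.\tag{3.11}$$

By (3.10), for $h\le0$ the $n$-th cut contains $W(h,0)$ exactly when $h\ge c_n$, for a certain number $c_n$. We claim that if (3.11) holds and $c_n<0$, then (3.11) holds for $n+1$ with
$$h_{n+1}=\max\{h_n,c_n\}.$$
This is clear if $c_n\le h_n$. Otherwise $W(c_n,0)$ belongs to $D_{n+1}$ and lies on the boundaries of cuts $0$ and $n$. The vector
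$$JW(c_n,0)-Jx_0=(0,\ c_n+r_*,\ -k_0)$$
is a nonnegative combination of their inner normals $(0,0,-1)$ and $(0,v)$. Lemma 2.1 proves the claim.

For $1\le n<N$ take $v=(\mu,0)$, where $\mu=r_*/(2N)$. When $tu=0$, (3.10) gives $c_n=h_n+s_n\mu/2$. So for small $\iota$ we have $h_n<c_n<h_n+\mu$. Consequently
$$-r_*=h_1<h_2<\dots<h_N<-r_*/2 .$$
The points $\xi,\zeta$ used in these $N$ steps are all distinct, except that $\zeta=\xi$ when $t_n=0$, in which case $u=v$. The prescriptions are therefore consistent. All these points have first coordinate less than $h_N$.

*Step 4: the remaining steps.* On $\Omega=[h_N,1]\times[0,1]$ define
$$TW(\zeta)=W\big(\zeta+(1,\theta(|\zeta|))\big).$$
We show by induction that (3.11) holds with $h_n\le-r_n$ for all $n\ge N$.

Assume this for $n$, and write $r=-h_n\in[r_n,r_*]$, $s=s_n$, $t=t_n$ and $d=d(r,t)$. Then $\xi=(-r,0)$ and $\zeta=\zeta(r,t)$ belong to $\Omega$, and
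$$v=(1,\theta(|\zeta|)),\qquad\eta=\big(-r+s(1+t),\ \ st\theta(r)+s\theta(|\zeta|)\big).$$
By (3.8), $\theta(|\zeta|)\ge\theta(m_n^2/2)\ge s$. So the first coordinate of $\eta$ is at most $2s$ and the second is at least $s^2$, which gives $\eta\in\Gamma$. Also $\operatorname{dist}(\eta,L)\le|\eta-\xi|\le3s$. The right side of (3.10) is therefore at most
$$g(3s)^2+\big[(r-s)_+^2-(1-s)r^2-sd^2\big].$$

If $s\le\frac12$, then $(r-s)_+^2\le r^2-r\min\{r,s\}\le r^2-2sr^2$, because $r\le\frac12$. The bracket is then at most $-s(r^2+d^2)$.

If $s>\frac12$, then $(r-s)_+=0$ and $t>\tau$, so $d\ge r$ by (3.8). The bracket is then at most $-s(r^2+d^2)/2$.

By (3.9), $g(3s)^2\le s(r^2+d^2)/4$. In both cases, then, the right side of (3.10) is at most $-sr^2/4$. At $\omega=(h,0)\in L$ the left side equals $2sh$. Hence $c_n\le-r^2/8$, and $h_{n+1}\le-r_{n+1}$. This completes the induction.

*Step 5: extension of $T$.* So far $T$ is defined and continuous on a compact set $K$, consisting of $W(\Omega)$ and finitely many other points, and $K$ contains every $x_n$. On $K$ we have $TW(\zeta)=W(\zeta+e)$, where $e$ is a positive multiple of $(0,-1)$ or of some $(1,\vartheta)$ with $\vartheta\in[0,1]$. For $q=(0,2R,-R)$ with $R>0$,
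$$\phi(q,W(\zeta+e))-\phi(q,W(\zeta))\le-\sqrt2\,R|e|+\varepsilon\big(f(\zeta+e)-f(\zeta)\big).$$
Since $f$ is Lipschitz on bounded sets, a large $R$ gives $\phi(q,Tx)<\phi(q,x)$ on $K$. In particular, $q\notin K$.

By Tietze's theorem, $T|_K$ has a continuous extension $\tilde T:E\to E$. The set $U=\{x:\phi(q,\tilde Tx)<\phi(q,x)\}$ is open and contains $K$. Take a continuous $\psi:E\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $U$, and define
$$Tx=q+\psi(x)(\tilde Tx-q).$$
Then $Tq=q$, and (2.4) gives $\phi(q,Tx)<\phi(q,x)$ for all $x\ne q$. So $F(T)=\{q\}$. Since $T$ is continuous and $E$ is finite-dimensional, $T$ is relatively nonexpansive. Finally, $\|x_n-q\|\ge\operatorname{dist}(q,K)>0$ for all $n$. □

Theorems 3.1, 3.2 and 3.4 together give two characterizations.

**Corollary 3.5.** *For a smooth, strictly convex and reflexive Banach space $E$, the following are equivalent.*

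(1) *$E$ is locally uniformly convex.*

(2) *The sequence (2.3) converges strongly to $\Pi_{F(T)}x_0$ for all $C$ and $x_0$, all weak relatively nonexpansive $T:C\to C$, and all controls satisfying* (S).

(3) *The same holds for all $C$ and $x_0$, all continuous relatively nonexpansive $T:C\to C$, and all controls with $\limsup\alpha_n<1$ and $\beta_n\to1$.*

**Corollary 3.6.** *For sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, the following are equivalent.*

(1) *Condition* (S) *holds.*

(2) *In every smooth, reflexive and locally uniformly convex space, (2.3) converges strongly to $\Pi_{F(T)}x_0$ for all $C$ and $x_0$ and all weak relatively nonexpansive $T:C\to C$.*

(3) *In every three-dimensional smooth and strictly convex space $E$, (1.1) converges to $\Pi_{F(T)}x_0$ for all $x_0$ and all continuous relatively nonexpansive $T:E\to E$.*

The space in Theorem 3.4 depends on the controls. We do not claim that (S) is necessary in each individual space.

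*Remark 3.7.* The spaces of [9] are locally uniformly convex. Indeed, let $b,w_k$ be unit vectors with $\|b+w_k\|\to2$, and let $g_k$ be a unit functional norming $b+w_k$. Fréchet differentiability and Šmulyan's criterion [12] give $g_k\to Jb$ in norm. Hence $\langle w_k,Jb\rangle\to1$, so $w_k\rightharpoonup b$, and the Kadec–Klee property gives $w_k\to b$.

The inclusion is strict. Let $\nu$ be the equivalent norm on $\ell^2$ whose dual norm is given by
$$\nu_*(y)^2=\max\Big\{y_1^2,\ \sum_{n\ge2}y_n^2\Big\}+\sum_{n\ge1}2^{-n}y_n^2 .$$
Since $\nu_*$ is strictly convex, $\nu$ is smooth. Since $e_1+e_n\rightharpoonup e_1$ and $\nu_*(e_1+e_n)\to\nu_*(e_1)$, Šmulyan's criterion shows that $\nu$ is not Fréchet differentiable. Thus $(\|\cdot\|_2^2+\nu^2)^{1/2}$ is smooth and uniformly convex, but not Fréchet differentiable.

*Remark 3.8.* For continuous mappings, it is the Ishikawa step that makes local uniform convexity necessary. Suppose that $\beta_n\equiv1$, $\liminf\alpha_n<1$, $T$ is continuous and relatively nonexpansive, and $E$ has the Kadec–Klee property. The proof of Theorem 3.1 gives $x_n\rightharpoonup\bar x$ and $\|x_n\|\to\|\bar x\|$, so $x_n\to\bar x$. Then (3.2) gives $JT\bar x=J\bar x$, and hence $\bar x=\Pi_{F(T)}x_0$.

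De Bernardi and Somaglia [15] showed that every infinite-dimensional separable Banach space has an equivalent smooth norm that is average locally uniformly rotund, and so is strictly convex with the Kadec–Klee property, but is not locally uniformly convex. Give $\ell^2$ such a norm and take $\alpha_n=0$. With $\beta_n\equiv1$, the algorithm converges to $\Pi_{F(T)}x_0$ for every continuous relatively nonexpansive mapping. With any $\beta_n\in(0,1)$ tending to $1$, however rapidly, it converges for some such mapping to a point that is not fixed, because only Case B of Theorem 3.2 can occur.
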